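# ON ACCELERATING THE UPSS METHOD BY MAKING SADDLE POINT PROBLEMS SINGULAR

Claude

*Autonomous unpublished manuscript*

**Abstract** Redundant constraints make a saddle point problem singular, and the UPSS method is known to tolerate them. We show that they can do the work of a Schur complement preconditioner. Let the constraint matrix be real, with $m$ columns and at most two nonzeros per row, as for the discrete gradient of any network. Suppose that the Hermitian part of the (1,1) block is uniformly equivalent to some positive diagonal matrix and uniformly bounds the skew-Hermitian part. We append redundant columns, keeping $O(\log^3m)$ nonzeros per row, so that the UPSS method with its usual diagonal preconditioner has semi-convergence factor $1-\Omega(1/\log m)$. With three nonzeros per row this can be impossible. The main step is to approximate the inverse of an arbitrary Stieltjes matrix, within a factor $O(\log^2m)$, by $ZZ^T$, where the single rectangular factor $Z$ has $O(\log^3m)$ nonzeros per row.

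**Keywords** Singular saddle point problem, UPSS method, semi-convergence, redundant constraints, sparse approximate inverse.

**MSC(2010)** 65F08, 65F10, 65F50.

## 1. Introduction

Mixed discretizations of flow problems and the equilibrium equations of networks lead to the saddle point problem [1]

$$\begin{bmatrix}A&B\\-B^*&0\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\-g\end{bmatrix}.\tag{1.1}$$

Here $B\ne0$, and $A\in\mathbb C^{n\times n}$ may be non-Hermitian, but $H=\frac12(A+A^*)$ is positive definite. The problem is singular when the columns of $B$ are dependent. We always assume that it is consistent.

Uzawa-type methods for singular problems have been analysed many times; see, for instance, [20, 21]. We consider the following method of Dou, Yang and Wu [6].

**Method 1.1** (The UPSS method). *Choose Hermitian positive definite matrices $P,Q$ and parameters $\alpha,\tau>0$. Starting from any $x_0,y_0$, iterate*

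$$\begin{cases}x_{k+1}=x_k+2(\alpha P+A)^{-1}(f-Ax_k-By_k),\\ y_{k+1}=y_k+\tau Q^{-1}(B^*x_{k+1}-g).\end{cases}\tag{1.2}$$

Miao and Zhang [14] studied its semi-convergence for singular problems. Their experiments use

$$P=H,\qquad Q=\operatorname{diag}(B^*D^{-1}B),\tag{1.3}$$

where the positive diagonal matrix $D$ is the diagonal of $A$. Their singular problem comes from a nonsingular one, with data $\hat B,\hat g$, by appending two dependent columns. The general form of this operation is

$$B=[\hat B,\ \hat BZ],\qquad g=\begin{bmatrix}\hat g\\Z^*\hat g\end{bmatrix}.\tag{1.4}$$

It leaves $x$ unchanged, and $[I,Z]y$ is a multiplier of the original problem.

A diagonal $Q$ is cheap, but it is usually a poor approximation of the Schur complement. For Darcy flow, the quality of (1.3) deteriorates with mesh refinement and with the contrast of the permeability. Semi-convergence theory says that (1.4) does not prevent convergence. We ask whether (1.4) can make the diagonal $Q$ a good preconditioner while $B$ remains sparse.

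In this paper, we answer this question for real $\hat B$ with $m$ columns and at most two nonzeros per row. For every positive diagonal $D$, we construct $Z$ so that $B$ has $O(\log^3m)$ nonzeros per row and the nonzero eigenvalues of $Q^{-1}B^*D^{-1}B$ have ratio $O(\log^2m)$ (Theorem 3.2). The constants are absolute. If $H$ is uniformly equivalent to $D$ and $\|H^{-1/2}AH^{-1/2}\|$ is bounded, the semi-convergence factor is then $1-\Omega(1/\log m)$. Three nonzeros per row can force $B$ to have $\Omega(m^2)$ nonzeros (Theorem 4.2). We also determine the order of the best rate for the test problem of [14] at fixed viscosity, and remove its mesh dependence (Theorem 4.1).

The main step is Theorem 3.1, which gives every Stieltjes matrix an approximate inverse with one sparse rectangular factor. The closest earlier result is the BPX preconditioner [3], which Griebel [9] interpreted as diagonal scaling of a redundant, semidefinite system. Its analysis uses nested meshes and assumptions on the coefficients. Factorized sparse approximate inverses [2, 10] are algebraic, but they use square triangular factors and come with no comparable bound.

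For arbitrary symmetric diagonally dominant matrices there are nearly linear time solvers [18], sparse approximate Cholesky factors [11, 12], and approximate inverses built from chains of sparse matrices [5, 15]. These are applied by recursion, by triangular solves, or through a growing number of factors. To our knowledge, it was not known that one sparse factor suffices.

Our proof borrows two ideas: the random elimination order of [12], and the slicing of harmonic functions by level, which Schild, Rao and Srivastava [16] used to study electrical flows. The contrast between two and three nonzeros resembles the hardness results of Kyng and Zhang [13], although our lower bound concerns sparsity and is unconditional.

## 2. Semi-convergence rate of the UPSS method

This section relates the speed of (1.2), with $P=H$, to the spectrum of one Hermitian matrix. The estimates are auxiliary. The upper bound uses the standard perturbed energy argument for damped oscillators.

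We write $R(\cdot)$, $N(\cdot)$, $\rho(\cdot)$, $\operatorname{nnz}(\cdot)$ and $(\cdot)^\dagger$ for the range, null space, spectral radius, number of nonzeros and Moore–Penrose inverse. The semidefinite order is $\preceq$, and $\|u\|_X^2=u^*Xu$. The letters $c,C$ denote positive absolute constants. The iteration matrix of (1.2) is $\Gamma$, and $\vartheta(\Gamma)$ is the largest modulus of its eigenvalues other than $1$. Put

$$\tilde A=H^{-1/2}AH^{-1/2},\qquad \chi=\|\tilde A\|\ge1,\qquad K=H^{-1/2}BQ^{-1}B^*H^{-1/2}.$$

Let $G=\tau K$ and $W=\frac\alpha2I-\frac14G$, and let $\Pi$ be the orthogonal projector onto $R(K)$. For a solution $(x_\star,y_\star)$ of (1.1), define

$$e_k=H^{1/2}(x_k-x_\star),\qquad p_k=H^{-1/2}B(y_k-y_\star),\qquad u_k=G^\dagger p_k-\tfrac12\Pi e_k .$$

Write $\bar e=\frac12(e_k+e_{k+1})$, $\bar u=\frac12(u_k+u_{k+1})$ and $E_k=e_k^*We_k+u_k^*Gu_k$.

**Lemma 2.1.** *For $P=H$ and all $\alpha,\tau>0$,*

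$$W(e_{k+1}-e_k)=-\tilde A\bar e-G\bar u,\qquad u_{k+1}-u_k=\Pi\bar e,\qquad E_{k+1}-E_k=-2\|\bar e\|^2.\tag{2.1}$$

*The map $\Gamma_0:(e_k,u_k)\mapsto(e_{k+1},u_{k+1})$ on $\mathbb C^n\times R(K)$ satisfies $\rho(\Gamma_0)=\vartheta(\Gamma)$ and*

$$(I-\Gamma_0)^{-1}=\mathcal N^{-1}\mathcal M+\tfrac12I,\qquad \mathcal M=\begin{bmatrix}W&0\\0&G\end{bmatrix},\quad \mathcal N=\begin{bmatrix}\tilde A&G\\-G&0\end{bmatrix}.\tag{2.2}$$

**Proof.** The iteration reads $\frac\alpha2(e_{k+1}-e_k)+\tilde A\bar e+p_k=0$ and $p_{k+1}=p_k+Ge_{k+1}$. Hence $u_{k+1}-u_k=\Pi\bar e$ and $G\bar u=p_k+\frac14G(e_{k+1}-e_k)$. This gives the first two identities in (2.1). The third follows because $\tilde A$ has Hermitian part $I$.

By (2.1), $(\mathcal M+\frac12\mathcal N)(I-\Gamma_0)=\mathcal N$. For $z=(e,u)$ we have $\operatorname{Re}z^*\mathcal Nz=\|e\|^2$, so $\mathcal Nz=0$ forces $e=0$ and then $u=0$. This proves (2.2).

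Finally, the map from errors to $(e,u)$ is onto. Its kernel is $\{0\}\times N(B)$, on which $\Gamma$ is the identity. Thus the eigenvalues of $\Gamma$ other than $1$ are exactly those of $\Gamma_0$. □

**Theorem 2.1.** *Let the nonzero eigenvalues of $K$ lie in $[a,b]$, where $a>0$. Take $P=H$, $\alpha=\chi\sqrt{b/a}$ and $\tau=\alpha/b$. Then (1.2) is semi-convergent, $\vartheta(\Gamma)\le1-1/(96\alpha)$, and*

$$\|e_k\|^2+\|p_k\|^2\le36\alpha^2\Big(1-\frac1{48\alpha}\Big)^k\big(\|e_0\|^2+\|p_0\|^2\big).\tag{2.3}$$

**Proof.** We have $\frac{\chi^2}{\alpha}\Pi\preceq G\preceq\alpha I$ and $\frac\alpha4I\preceq W\preceq\frac\alpha2I$. Put $V_k=E_k+\alpha^{-1}\operatorname{Re}u_k^*We_k$. Since $\|u_k\|_W\le\alpha\|u_k\|_G$, we have $\frac12E_k\le V_k\le\frac32E_k$.

Let $\bar E=\|\bar e\|_W^2+\|\bar u\|_G^2$. From (2.1) and $|\bar u^*\tilde A\bar e|\le\sqrt\alpha\,\|\bar u\|_G\|\bar e\|$,

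$$\begin{aligned}V_{k+1}-V_k&=-2\|\bar e\|^2+\alpha^{-1}\big(\bar e^*\Pi W\bar e-\operatorname{Re}\bar u^*\tilde A\bar e-\|\bar u\|_G^2\big)\\&\le-\|\bar e\|^2-\frac1{2\alpha}\|\bar u\|_G^2\le-\frac{\bar E}{2\alpha}.\end{aligned}$$

Also by (2.1),

$$\|e_{k+1}-e_k\|_W\le4\|\bar e\|_W+2\|\bar u\|_G,\qquad \|u_{k+1}-u_k\|_G\le2\|\bar e\|_W .$$

The increment therefore has energy norm at most $6\bar E^{1/2}$, so $E_k\le16\bar E$. Hence $V_{k+1}\le(1-\frac1{48\alpha})V_k$, which gives the bound on $\vartheta(\Gamma)$.

The relation $p_k=Gu_k+\frac12Ge_k$ yields

$$\|e_k\|^2+\|p_k\|^2\le6\alpha E_k,\qquad E_k\le2\alpha\big(\|e_k\|^2+\|p_k\|^2\big),$$

and (2.3) follows. The differences $y_{k+1}-y_k=\tau Q^{-1}B^*(x_{k+1}-x_\star)$ decay geometrically, so the iterates converge to a solution. □

**Theorem 2.2.** *Let $P=H$ and $\alpha,\tau>0$. If $\vartheta(\Gamma)<1$, then*

$$(1-\vartheta(\Gamma))^2\le\frac{8n}{\|K\|\operatorname{tr}K^\dagger}.$$

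**Proof.** Write $\vartheta=\vartheta(\Gamma)$. For every initial error, $E_k$ is nonincreasing and tends to zero. Thus $W\succeq0$, that is, $\tau\|K\|\le2\alpha$.

If $r=(r_1,r_2)=\mathcal N(e,u)$, then $\operatorname{Re}r^*\mathcal N^{-1}r=\|e\|^2\ge\|G^\dagger r_2\|^2$. Since $\mathcal M\succeq0$ and $\Gamma_0$ has order at most $2n$, (2.2) gives

$$\frac{2n}{1-\vartheta}\ge\operatorname{Re}\operatorname{tr}(\mathcal N^{-1}\mathcal M)\ge\operatorname{tr}G^\dagger\ge\frac{\|K\|\operatorname{tr}K^\dagger}{2\alpha}.$$

Next, $\det\Gamma_0=\det\Gamma=\det(\alpha I-\tilde A)/\det(\alpha I+\tilde A)$, and the eigenvalues of $\tilde A$ have real part $1$. For $\alpha>1$ this implies $\vartheta^n\ge|\det\Gamma_0|\ge(\frac{\alpha-1}{\alpha+1})^n$. Hence $1-\vartheta\le2/\alpha$, which is trivial for $\alpha\le1$. Multiplying the two bounds on $1-\vartheta$ completes the proof. □

## 3. Construction of the redundant constraints

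A Stieltjes matrix is a real symmetric positive definite matrix with nonpositive off-diagonal entries. Let $L$ be one, of order $m\ge2$. Until Theorem 3.1, we also assume that its row sums are nonnegative. For $z\ne0$ put

$$[z]=\frac{zz^T}{z^TLz}.$$

We seek a sparse matrix $Z$ for which the sum of $[z]$ over its columns approximates a multiple of $L^{-1}$. The lower bound will come from the matrix Chernoff inequality, and the upper bound from sparsity alone.

**Lemma 3.1** ([19]). *Let $X_i$ be independent random symmetric matrices of order $m$ with $0\preceq X_i\preceq2I$ and $\sum_i\mathbb EX_i\succeq\beta I$. Then $\sum_iX_i\succeq\frac\beta2I$ with probability at least $1-me^{-\beta/16}$.*

**Lemma 3.2.** *If $Y$ has unit columns and at most $r$ nonzeros per row, then $\|Y\|^2\le r$. If a real matrix $Z$ has nonzero columns $z$ and at most $r$ nonzeros per row, then $\sum_z[z]\preceq2rL^{-1}$.*

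**Proof.** By the Cauchy–Schwarz inequality, $\|Yv\|^2\le r\sum_{i,j}|Y_{ij}|^2|v_j|^2=r\|v\|^2$. Diagonal dominance gives $L=F^TF$, where $F$ has at most two nonzeros per row. Apply the first assertion to the columns $Fz/\|Fz\|$. □

Regard $L$ as a connected network on $\{0,1,\dots,m\}$. Vertices $v,v'\ge1$ are joined with conductance $-L_{vv'}$, and $v$ is joined to $0$ with conductance equal to the $v$th row sum. Let $\Delta\succeq0$ be the Laplacian of this network, and put $\mathcal E(u,w)=u^T\Delta w$ and $\mathcal E(u)=\mathcal E(u,u)$. Functions vanishing at $0$ are identified with vectors in $\mathbb R^m$, and for them $\mathcal E(u)=u^TLu$.

Let $U\subseteq\{1,\dots,m\}$ and $\bar U=U\cup\{0\}$. Call $w$ *harmonic* if $\Delta w=0$ outside $\bar U$. For $s\in\bar U$, let $\phi_s$ be the harmonic function equal to $1$ at $s$ and to $0$ on the rest of $\bar U$. By the maximum principle, $\phi_s\ge0$, $\sum_{s\in\bar U}\phi_s=1$, and every harmonic $w$ equals $\sum_{s\in\bar U}w(s)\phi_s$.

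**Lemma 3.3.** *Let $\mu=\sum_{k=1}^m1/k$. Draw $k\in\{1,\dots,m\}$ with probability $1/(k\mu)$, and then a uniformly random $k$-element set $U$. Then*

$$\mathbb E\sum_{s\in U}[\phi_s]=\mu^{-1}L^{-1},\qquad \mathbb E|U|=m/\mu .$$

**Proof.** Order $\{1,\dots,m\}$ as $s_1,\dots,s_m$, and let $\phi^{(k)}$ be the function $\phi_{s_k}$ for $U=\{s_1,\dots,s_k\}$. If $l>k$, then $\phi^{(l)}$ vanishes on the support of $\Delta\phi^{(k)}$. These functions therefore form an $L$-orthogonal basis, and $L^{-1}=\sum_k[\phi^{(k)}]$.

Average over all orderings. The set $\{s_1,\dots,s_k\}$ is then uniform, and $s_k$ is uniform within it. This gives the first identity. The second is immediate. □

The functions $\phi_s$ are generally dense, so we cut them into slices. The next lemma controls the energy of a slice by boundary values only. We write $w^+=\max(w,0)$.

**Lemma 3.4.** *Fix $s\in U$ and put $\sigma_t=-(\Delta\phi_t)(s)$ for $t\in\bar U\setminus\{s\}$. Then $\sigma_t\ge0$ and $\sum_t\sigma_t=\mathcal E(\phi_s)$. Let $w\le\tilde w$ be harmonic, equal to $1$ at $s$, and nonpositive on $\bar U\setminus\{s\}$. Then*

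$$\mathcal E(w^+)\le\sum_t\sigma_t\big(1+|w(t)|\big),\qquad \mathcal E(\tilde w^+-w^+)\le\sum_t\sigma_t|w(t)|.$$

**Proof.** We have $\sigma_t\ge0$ because $\phi_t\ge0$ and $\phi_t(s)=0$. Since $\sum_{t\ne s}\phi_t=1-\phi_s$, we get $\sum_t\sigma_t=(\Delta\phi_s)(s)=\mathcal E(\phi_s)$.

At every vertex other than $s$, we have $\Delta w^+\le0$. Outside $\bar U$ this holds because $w^+$ is a maximum of two harmonic functions. On $\bar U\setminus\{s\}$ it holds because $w^+$ vanishes there. The same is true of $\tilde w^+$. Consequently

$$\mathcal E(w^+)\le(\Delta w^+)(s)\le(\Delta w)(s)=\sum_t\sigma_t(1-w(t)).$$

Put $\psi=\tilde w^+-w^+$ and $d=\tilde w-w$. Then $0\le\psi\le d$ and $\psi(s)=d(s)=0$. Hence

$$\mathcal E(\psi)=\mathcal E(\psi,\tilde w^+)-\mathcal E(\psi,w^+)\le-\mathcal E(d,w^+).$$

Now $\Delta d$ is supported in $\bar U$, where $w^+$ is the indicator of $s$. The last expression therefore equals $-(\Delta d)(s)=\sum_t\sigma_td(t)$, and $d(t)\le|w(t)|$. □

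We choose the slices so that those belonging to different vertices have disjoint supports and can be computed together.

Put $\ell=\lceil\log_2m\rceil$ and $J=\ell+7$. Give each vertex $s\ge1$ a label $\xi_s\in\{\pm1\}^{40\ell}$. Its first $\ell$ signs encode $s$ in binary, and the others are independent and uniform. Set

$$a_{st}=\frac{\xi_s^T\xi_t}{10\ell}-3 .$$

For $s\ne t$, Hoeffding's inequality gives $\Pr(\xi_s^T\xi_t>20\ell)\le e^{-361\ell/78}\le m^{-4}$. Thus, with probability at least $1-m^{-2}$,

$$a_{ss}=1,\qquad -7\le a_{st}\le-1\quad(s\ne t).\tag{3.1}$$

Fix labels satisfying (3.1).

**Method 3.1** (One round of the construction).

1. *Draw $U_0=U$ as in Lemma 3.3. For $j=1,\dots,J$, form $U_j$ by keeping each element of $U_{j-1}$ independently with probability $\frac12$.*
2. *For $s\in U$ and $0\le j\le J$, define*
$$w_{s,j}=(1+2^{-j})\sum_{t\in U_j\cup\{s\}}a_{st}\phi_t-2^{-j},\qquad \psi_{s,j}=w_{s,j}^+-w_{s,j-1}^+,$$
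*where $w_{s,-1}^+=0$.*
3. *Draw $j$ uniformly from $\{0,\dots,J\}$, and output the nonzero vectors $\psi_{s,j}$ with $s\in U_j$.*

Only the output vectors will be computed. For the analysis, call $\psi_{s,j}$ *large* if

$$\mathcal E(\psi_{s,j})\ge2^{-J}(J+1)^{-2}\mathcal E(\phi_s).$$

**Lemma 3.5.** *The vectors output by Method 3.1 are nonnegative and have disjoint supports. A given vertex lies in one of these supports with probability at most $4/(J+1)$. The sum $\Sigma$ of $[\psi]$ over the large output vectors satisfies*

$$\mathbb E\Sigma\succeq\frac{1}{120(J+1)^2\mu}L^{-1}.\tag{3.2}$$

**Proof.** Fix $U$, and let $\mathbb E'$ denote expectation over $U_1,\dots,U_J$. The function $w_{s,j}$ is harmonic and equals $1$ at $s$. For $t\in\bar U\setminus\{s\}$,

$$w_{s,j}(t)=\begin{cases}-2^{-j}-(1+2^{-j})|a_{st}|,&t\in U_j,\\-2^{-j},&t\notin U_j.\end{cases}$$

It follows that

$$w_{s,0}\le\dots\le w_{s,J}\le\phi_s,\qquad \mathbb E'|w_{s,j}(t)|\le15\cdot2^{-j}.\tag{3.3}$$

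In particular, $\psi_{s,j}\ge0$ and $\psi_{s,j}(0)=0$.

*Supports.* If $\psi_{s,j}(v)>0$, then $w_{s,j}(v)>0$. By (3.1),

$$\phi_s(v)-\sum_{t\in U_j\setminus\{s\}}\phi_t(v)>2^{-j-1}.\tag{3.4}$$

At most one $s\in U_j$ can satisfy (3.4), so the supports are disjoint. The probability that $v$ is covered is at most

$$\frac1{J+1}\sum_{s\in U}\ \sum_{j:\,2^{-j}<2\phi_s(v)}2^{-j}\le\frac4{J+1}\sum_{s\in U}\phi_s(v)\le\frac4{J+1}.$$

*Energies.* Lemma 3.4 and (3.3) give

$$\mathbb E'\mathcal E(\psi_{s,j})\le30\cdot2^{-j}\mathcal E(\phi_s),\qquad \mathbb E'\mathcal E(\phi_s-w_{s,J}^+)\le15\cdot2^{-J}\mathcal E(\phi_s).\tag{3.5}$$

The slices telescope to $w_{s,J}^+$. Write $\phi_s$ as the sum of its large slices and a remainder $r_s$. The sum of the other slices has energy at most $2^{-J}\mathcal E(\phi_s)$. Hence

$$\mathbb E'\mathcal E(r_s)\le32\cdot2^{-J}\mathcal E(\phi_s).\tag{3.6}$$

*The lower bound.* Let $\Sigma_{s,j}=[\psi_{s,j}]$ if $\psi_{s,j}$ is large, and $\Sigma_{s,j}=0$ otherwise. Multiply the decomposition of $\phi_s$ by $y^T$, for any $y\in\mathbb R^m$, and take expectations. The Cauchy–Schwarz inequality gives

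$$|y^T\phi_s|\le\Big(\sum_j2^j\,\mathbb E'\mathcal E(\psi_{s,j})\Big)^{1/2}\Big(\sum_j2^{-j}\,y^T\mathbb E'\Sigma_{s,j}\,y\Big)^{1/2}+\big(\mathbb E'\mathcal E(r_s)\big)^{1/2}\|y\|_{L^{-1}}.$$

Squaring and using (3.5) and (3.6), we obtain

$$[\phi_s]\preceq60(J+1)\sum_j2^{-j}\,\mathbb E'\Sigma_{s,j}+64\cdot2^{-J}L^{-1}.$$

The matrix $\Sigma_{s,j}$ depends only on the coin tosses for vertices other than $s$. It is therefore independent of the event $s\in U_j$, which has probability $2^{-j}$. Summing over $s\in U$ yields

$$\sum_{s\in U}[\phi_s]\preceq60(J+1)^2\,\mathbb E(\Sigma\mid U)+64\cdot2^{-J}|U|\,L^{-1}.$$

Now average over $U$, and use Lemma 3.3 and $2^J\ge128m$. This proves (3.2). □

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. For every Stieltjes matrix $L$ of order $m\ge2$, there is a nonnegative matrix $Z$ with $m$ rows, no zero column and at most $C_0\ln^3m$ nonzeros per row, such that*

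$$2\ln m\;L^{-1}\preceq Z\big(\operatorname{diag}(Z^TLZ)\big)^{-1}Z^T\preceq2C_0\ln^3m\;L^{-1}.\tag{3.7}$$

*Suppose in addition that $L$ is diagonally dominant and that a bound $\omega$ on its condition number is given. Then such a $Z$ can be found, with probability at least $1-3m^{-2}$, in an expected number $\operatorname{nnz}(L)\ln^{O(1)}(m\omega)$ of arithmetic operations.*

**Proof.** The existence statement is invariant under positive diagonal congruence. The vector $d=L^{-1}\mathbf 1$ is positive, and $\operatorname{diag}(d)L\operatorname{diag}(d)$ has positive row sums. So we may assume that $L$ has nonnegative row sums.

*Existence.* Let $Z$ consist of the outputs of

$$k_*=\lceil5760(J+1)^2\mu\ln m\rceil=O(\ln^4m)$$

independent rounds. By Lemmas 3.2 and 3.5, each round has $L^{1/2}\Sigma L^{1/2}\preceq2I$. Apply Lemma 3.1 with $\beta=48\ln m$. With probability at least $1-m^{-2}$,

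$$\sum_{z\text{ large}}[z]\succeq24\ln m\;L^{-1}.\tag{3.8}$$

The number of nonzeros in a given row is binomial, with mean at most $M=4k_*/(J+1)=O(\ln^3m)$. It exceeds $2M$ with probability at most $e^{-M/3}\le m^{-3}$. A union bound gives the sparsity, and Lemma 3.2 gives the upper bound in (3.7). Including (3.1), the total failure probability is at most $3m^{-2}<1$.

*Computation.* Consider a round in which the index $j$ is drawn. For $i=j$, and also for $i=j-1$ if $j\ge1$, compute

$$\Phi_i=\sum_{t\in U_i}\phi_t,\qquad \Xi_i=\sum_{t\in U_i}\phi_t\,\xi_t .$$

These are $O(\ln m)$ scalar harmonic functions, with values in $[-1,1]$ and known values on $\bar U$. Each requires one solve with a principal submatrix of $L$. For $s\in U_j$,

$$w_{s,i}(v)=(1+2^{-i})\Big(\frac{\xi_s^T\Xi_i(v)}{10\ell}-3\Phi_i(v)\Big)-2^{-i}.\tag{3.9}$$

If an output vector $\psi_{s,j}$ is positive at $v$, then (3.4) shows that $\Xi_j(v)$ has the sign pattern $\xi_s$, with all entries larger than $2^{-J-1}$ in modulus. Thus the first $\ell$ signs of $\Xi_j(v)$ name the only possible $s$. If this $s$ lies in $U_j$, we evaluate $\psi_{s,j}(v)$ from (3.9). This costs $O(\ln m)$ operations per vertex.

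*Inexact solves.* Suppose that the harmonic functions are computed with entrywise error at most $\eta=c(m\omega)^{-3}$, where $c$ is small. The signs above are still correct, and each evaluated entry has error at most $28\eta$. Subtract $28\eta$ from it and take the positive part. Each column then changes by at most $56\eta$ entrywise, and no support grows. We discard zero columns. The sparsity and the upper bound persist.

A large column has energy at least $2^{-J}(J+1)^{-2}\lambda_{\min}(L)$. Its relative error in the $L$-norm is therefore $O(\eta m\sqrt\omega\ln m)$. This also bounds the change in the projector $L^{1/2}[z]L^{1/2}$. There are $O(m\ln^3m)$ columns, so the total change has norm at most $1$ when $c$ is small enough. Hence (3.8) still implies the lower bound in (3.7).

By [18], a symmetric diagonally dominant system of order at most $m$ can be solved to relative energy error $\varepsilon$ in an expected number $\ln^{O(1)}m\,\ln(1/\varepsilon)$ of operations per nonzero. We need $O(\ln^5m)$ such solves, with $\varepsilon=\eta/\sqrt{m\omega}$. □

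We can now prove the main result on saddle point problems.

**Theorem 3.2.** *There is an absolute constant $C_1$ with the following property. Let $\hat B\in\mathbb R^{n\times m}$, $m\ge2$, have no zero column and at most two nonzeros per row. Its rank is arbitrary. Let $D$ be any positive diagonal matrix. Then there is a real $Z$, depending only on $\hat B$ and $D$, such that $B=[\hat B,\hat BZ]$ has no zero column and the following hold with $P,Q$ as in (1.3).*

(i) *Both $Z$ and $B$ have at most $C_1\ln^3m$ nonzeros per row.*

(ii) *The nonzero eigenvalues of $Q^{-1}B^*D^{-1}B$ lie in $[\ln m,\ C_1\ln^3m]$.*

(iii) *Let $A$ satisfy $c_1D\preceq H\preceq c_2D$ with $c_1>0$, and take*

$$\alpha=\chi\sqrt{C_1c_2/c_1}\,\ln m,\qquad \tau=\frac{c_1\alpha}{C_1\ln^3m}.$$

*Then the UPSS method is semi-convergent and $\vartheta(\Gamma)\le1-1/(96\alpha)$. For $0<\varepsilon<1$, it reduces $(\|e_k\|^2+\|p_k\|^2)^{1/2}$ by the factor $\varepsilon$ within $\lceil96\alpha\ln(6\alpha/\varepsilon)\rceil$ steps.*

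*Suppose also that any two nonzeros in the same row of $\hat B$ have equal modulus, and that a bound $\omega$ on the ratio of the nonzero eigenvalues of $\hat B^TD^{-1}\hat B$ is given. Then $Z$ can be found, with probability at least $1-m^{-2}$, in an expected number $\operatorname{nnz}(\hat B)\ln^{O(1)}(m\omega)$ of arithmetic operations.*

**Proof.** We remove the signs by Gremban's doubling device [8]. Put $F=D^{-1/2}\hat B$ and write $F=F_1-F_2$ as follows. If a row of $F$ has two nonzeros of the same sign, the negative of one of them is placed in $F_2$. All other entries stay in $F_1$.

Let $\delta>0$ be at most the smallest nonzero eigenvalue of $F^TF$, and set

$$\tilde F=\begin{bmatrix}F_1&F_2\\F_2&F_1\end{bmatrix},\qquad L=\tilde F^T\tilde F+\delta I,\qquad X=\tfrac1{\sqrt2}[I,\ -I].$$

Two nonzeros in a row of $\tilde F$ always have opposite signs, so $L$ is a Stieltjes matrix of order $2m$. Passing to normalized differences and sums transforms $\tilde F$ into $\operatorname{diag}(F,F_1+F_2)$. Therefore

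$$XL^{-1}X^T=(F^TF+\delta I)^{-1},\qquad \|FXz\|^2\le z^TLz .$$

Take $\tilde Z$ from Theorem 3.1. Let $Z$ be $X\tilde Z$ with the columns lying in $N(F)$ deleted. Then (i) holds.

The matrix $Y=D^{-1/2}BQ^{-1/2}$ has unit columns and range $R(F)$. Lemma 3.2 gives $\|Y\|^2\le C_1\ln^3m$. Summing over the columns $z$ of $\tilde Z$, we also have

$$YY^T\succeq FX\Big(\sum_z[z]\Big)X^TF^T\succeq2\ln m\;F(F^TF+\delta I)^{-1}F^T.$$

The last matrix is at least $(\ln m)I$ on $R(F)$. This proves (ii).

Under the assumption of (iii), the nonzero eigenvalues of $K$ lie in $[c_2^{-1}\ln m,\ c_1^{-1}C_1\ln^3m]$. Theorem 2.1 now gives (iii).

In the case of equal moduli, $L$ is diagonally dominant. Choosing $\delta=\max_i(F^TF)_{ii}/\omega$ makes its condition number at most $2\omega+1$, and the cost follows from Theorem 3.1. □

Each step of the resulting method consists of the usual work with $A$ and $\alpha H+A$, together with $O(n\ln^3m)$ operations. No Schur complement system is solved during the iteration.

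For viscous flow, $H$ is in general not uniformly equivalent to a diagonal matrix. There one commonly approximates the inverse Schur complement by a diagonal matrix plus an inverse Laplacian, following Cahouet and Chabard [4]. Redundant constraints can replace that Laplacian solve as well.

**Corollary 3.1.** *Let $\hat B$ have full column rank $m\ge2$, and put $S=\hat B^*H^{-1}\hat B$. Assume that*

$$c_1S^{-1}\preceq Q_0^{-1}+L^{-1}\preceq c_2S^{-1},\qquad c_1>0,$$

*where $Q_0$ is positive diagonal and $L$ is a Stieltjes matrix. Take $Z$ from Theorem 3.1, $B=[\hat B,\hat BZ]$, $P=H$, and the diagonal matrix $Q=Q_0\oplus(2\ln m)\operatorname{diag}(Z^TLZ)$. Then the conclusions of Theorem 2.1 hold with $\alpha=O(\chi\sqrt{c_2/c_1}\,\ln m)$.*

**Proof.** The nonzero eigenvalues of $K$ are those of $[I,Z]Q^{-1}[I,Z]^TS$. By (3.7) they lie in $[c_1,\ c_2C_0\ln^2m]$. □

## 4. Examples

This section treats two examples analytically. The first shows that the choice of redundant constraints already determines the order of the rate in the standard test problem. The second shows that the restriction on $\hat B$ in Theorem 3.2 is sharp.

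**Example 4.1** ([14, 21]). Let $q$ be even, $h=1/(q+1)$ and $\nu>0$. With tridiagonal matrices of order $q$, put

$$T=\frac{\nu}{h^2}\operatorname{tridiag}(-1,2,-1)+\frac1{2h}\operatorname{tridiag}(-1,0,1),\qquad F=\frac1h\operatorname{tridiag}(-1,1,0),$$

$$A=I_2\otimes(I\otimes T+T\otimes I),\qquad \hat B=\begin{bmatrix}I\otimes F\\F\otimes I\end{bmatrix}.$$

Let $z_1,z_2$ be the indicator vectors of the first and last $q^2/2$ coordinates, and let $b_i=\hat Bz_i$. We use (1.3) with $D=\operatorname{diag}(A)$.

**Theorem 4.1.** *Fix $\nu>0$ in Example 4.1.*

(i) *For $B=[\hat B,b_1,b_2]$, we have $\inf_{\alpha,\tau>0}\vartheta(\Gamma)=1-\Theta(h^{1/2})$ as $h\to0$.*

(ii) *For $B=[\hat B,b_1+b_2]$, there are $\alpha,\tau$ and $\vartheta_0<1$, all independent of $h$, such that $\vartheta(\Gamma)\le\vartheta_0$.*

**Proof.** Write $H=\nu h^{-2}\Lambda$, where $\Lambda$ consists of two copies of the five-point matrix. Then $8h^2I\preceq\Lambda\preceq8I$ and $\|(A-H)x\|\le\sqrt2h^{-1}\|x\|_\Lambda$. Hence $\chi\le1+1/\nu$.

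Put $\nabla=h\hat B$ and $S=\nabla^T\Lambda^{-1}\nabla$. Since $\|\nabla^Tx\|^2\le2\|x\|_\Lambda^2$, we have $S\preceq2I$. The nonzero eigenvalues of $K$ are those of $XS$, where

$$X=4\sum_z\frac{zz^T}{\|\nabla z\|^2}$$

and $\hat Bz$ runs over the columns of $B$. The columns of $\hat B$ contribute a diagonal matrix between $I$ and $2I$. Moreover,

$$\|\nabla\mathbf 1\|^2=2q,\qquad\|\nabla z_1\|^2=5q/2,\qquad\|\nabla z_2\|^2=3q/2 .$$

*The smallest eigenvalue.* Write a pressure as $p=p_0+t\mathbf 1$ with $p_0\perp\mathbf 1$. The rows of $\nabla$ with two nonzeros form the gradient of the staggered grid scheme. Its inf-sup condition [17] gives $\|p_0\|\le C\|p\|_S$, uniformly in $q$.

Since $\|\mathbf 1\|_S^2\ge q/4$, the triangle inequality then gives $|t|\sqrt q\le C\|p\|_S$. By duality,

$$S^{-1}\preceq C(I+q^{-1}\mathbf 1\mathbf 1^T).$$

Also $\mathbf 1\mathbf 1^T\preceq2(z_1z_1^T+z_2z_2^T)$. Thus $X\succeq cS^{-1}$ in both cases, and the nonzero eigenvalues of $K$ are at least $c$.

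*Case* (ii). The number $x^T\nabla\mathbf 1$ is a sum of $2q$ values of $x$ adjacent to the boundary. So $\|\mathbf 1\|_S^2\le2q$, which gives $\|K\|\le8$. Apply Theorem 2.1.

*Case* (i). The sum of $|x|$ along a grid line is at most $q\|x\|_\Lambda$. Hence $\|z_i\|_S\le3q$ and $\|K\|\le Cq$. Theorem 2.1 gives the required upper bound on $\vartheta(\Gamma)$.

For the lower bound, take $x=(0,v\otimes v)$ with $v_i=\sin(\pi ih)$. Then $\|x\|_\Lambda^2\le\pi^2/2$ and $x^T\nabla z_2=v_{q/2+1}\sum_iv_i\ge cq$. Thus $\|z_2\|_S\ge cq$ and $\|K\|\ge cq$.

On the other hand, $K$ has rank $q^2$ and is a rank-two update of a matrix of norm at most $4$. Hence $\operatorname{tr}K^\dagger\ge(q^2-2)/4$. Theorem 2.2, with $n=2q^2$, completes the proof. □

For $\nu=1$ and $q=16,32,64$, the UPSS step counts reported in [14] are $36$, $54$ and $81$. They grow by a factor $1.5$ per refinement, close to the factor $\sqrt2$ that corresponds to part (i).

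**Example 4.2.** Gallager's codes [7] provide a constant $\gamma>0$ and, for infinitely many $l$, a zero-one matrix of size $\frac l2\times l$ with six ones per row, in which any set of fewer than $\gamma l$ columns is independent modulo $2$. Such columns have an odd maximal minor, so they are also independent over $\mathbb C$.

Replace each equation $v_1+\dots+v_6=0$ of this matrix by

$$t_1=v_1+v_2,\qquad t_2=v_3+v_4,\qquad t_3=v_5+v_6,\qquad t_1+t_2+t_3=0,$$

with three new unknowns. The resulting matrix $F$ has $2l$ rows, $m=5l/2$ columns and three nonzeros per row. Its null space has dimension at least $l/2$, and every nonzero null vector has at least $\gamma l$ nonzero entries. For $\delta>0$ put

$$\hat B=\begin{bmatrix}F\\I\end{bmatrix},\qquad D=\begin{bmatrix}I&0\\0&\delta^{-1}I\end{bmatrix},\qquad A=(1+\mathrm i)D .$$

Here $H=D$ and $\chi=\sqrt2$.

**Theorem 4.2.** *There is an absolute constant $c>0$ such that, for each $m$ in Example 4.2 and each $\vartheta_0<1$, the following holds when $\delta$ is small enough. If $R(B)=R(\hat B)$ and $\operatorname{nnz}(B)<cm^2$, then the UPSS method with $P=H$ has $\vartheta(\Gamma)>\vartheta_0$ for all positive diagonal $Q$ and all $\alpha,\tau>0$.*

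**Proof.** Write $BQ^{-1/2}=\hat BY$ and $S=F^TF+\delta I$. The identity block of $\hat B$ gives $\operatorname{nnz}(Y)\le\operatorname{nnz}(B)$. Let $a$ and $b$ be the smallest and largest nonzero eigenvalues of $K$. Then

$$YY^*\succeq aS^{-1},\qquad \operatorname{tr}(Y^*SY)\le mb .$$

Call a vector sparse if it has fewer than $\gamma l$ nonzeros. By compactness, there is $\sigma>0$, depending only on $F$, such that $\|Fz\|^2\ge\sigma\|z\|^2$ for all sparse $z$.

Choose $c$ so that $cm^2=\gamma l^2/2$. Then fewer than $l/2$ columns of $Y$ are not sparse, and some unit vector $v\in N(F)$ is orthogonal to all of them. Summing over the sparse columns $z$, we get

$$\frac a\delta\le v^*YY^*v\le\sum_z\|z\|^2\le\frac{mb}\sigma .$$

Therefore $\|K\|\operatorname{tr}K^\dagger\ge b/a\ge\sigma/(m\delta)$. Theorem 2.2 gives the conclusion for small $\delta$. □

The constants in Section 3 have not been optimized, and the construction has not been tested numerically. We do not know whether the eigenvalue ratio $O(\ln^2m)$ in Theorems 3.1 and 3.2 can be reduced to a constant while the number of nonzeros per row remains polylogarithmic.
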